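# Limiting distribution of firing rates in heterogeneous conductance-based networks with logarithmic synaptic scaling and random latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortical neurons fire irregularly, at rates that vary widely between cells. Using a stationary mean field theory and a diffusion approximation, Sanzeni, Histed and Brunel predicted both features in conductance-based networks with $K$ inputs per neuron and synaptic efficacy of order $1/\log K$. We prove a corrected form of this prediction for the spiking network itself, with relative fluctuations of in-degree of order $1/\log K$. We assume identical excitatory and inhibitory cells, independent exponential transmission latencies, a spectral condition on the graph, and a predicted mean rate below half the maximal rate. As $K\to\infty$, from any initial state and at all sufficiently late times, randomly chosen neurons fire as independent Poisson processes with dead time. Each rate is an explicit function of the neuron's in-degrees. For Gaussian in-degrees the rates, corrected for refractoriness, are lognormal, and the population mean rate does not depend on the heterogeneity. The network gain and the width of the distribution are set by a shot noise barrier, which differs at leading order from that of the diffusion approximation.

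## I. Introduction

Spike trains in cortex are close to Poisson [1], and rates within one circuit spread over orders of magnitude [2]. Networks with current-based synapses reproduce both observations when synaptic efficacy scales as $1/\sqrt K$ [3–5]. This balanced state is fragile, however. Relative fluctuations of in-degree much larger than $1/\sqrt K$ silence many cells and make others fire regularly [6].

Sanzeni, Histed and Brunel [7] proposed that conductance-based synapses call for an efficacy $a\sim1/\log K$. They predicted a linear network response, irregular firing, and lognormal rates for in-degree fluctuations up to order $a$. Their derivation assumes that the network is stationary, that recurrent inputs are Poisson, and that shot noise can be replaced by Gaussian noise. The last step is delicate, because in this regime each spike is a large deviation of the input.

Shot noise effects have been analyzed for neurons with prescribed inputs [8–10], and conductance-based networks with correlated inputs have been studied by simulation [11]. Rigorous results on strong coupling concern other models [12,13], as do proofs of Poisson statistics in replica limits [14]. To our knowledge, the rate distribution predicted in [7] has not been derived from the network dynamics.

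Here we derive it without the three approximations. We show that the asynchronous irregular state attracts every initial condition, and we compute the limiting rate of a neuron from its in-degrees. The result confirms the logarithmic scaling and corrects the gain, the width of the rate distribution, and its center. It applies to identical excitatory and inhibitory cells on well-mixed graphs, at mean rates below half of saturation. It also uses one modeling choice that differs from [7]: each transmitted spike has an independent exponential latency. The mean latency is arbitrary and does not appear in the limit.

## II. Neuron and network models

**Membrane dynamics.** The network has $N_E$ excitatory and $N_I$ inhibitory neurons, with $N=N_E+N_I$. Between synaptic arrivals, $\tau_L\dot V=E_L-V$. Excitatory and inhibitory arrivals produce the jumps
$$V\to V+a(E_E-V),\qquad V\to V+ga(E_I-V).$$
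When $V\ge\theta$ the neuron fires, ignores its inputs for a refractory period $\tau>0$, and restarts from $V_r$. We assume $E_I<V_r<\theta<E_E$ and $E_L<\theta$. Voltages lie in $[\min(E_I,E_L),E_E]$.

**Inputs and transmission.** Neuron $i$ has $K_i^E$ excitatory and $K_i^I$ inhibitory presynaptic partners. It also receives an independent excitatory Poisson train of rate $K_i^X\nu_X$, with $\nu_X>0$. Each spike reaches each of its targets after an independent exponential time of mean $d>0$. We write
$$K_i^X=K(1+a\xi_i^X),\qquad K_i^E=K(1+a\xi_i^E),\qquad K_i^I=\gamma K(1+a\xi_i^I),$$
and call $\xi_i\in\mathbb R^3$ the *type* of neuron $i$. For $A=E,I$, let $W^A$ be the $N\times N_A$ matrix whose entry $(i,j)$ is $1/K_i^A$ if $j$ projects to $i$, and zero otherwise.

**Strong coupling limit.** We let $K\to\infty$ under three assumptions, with all other parameters fixed.

- **(H1)** $a\log K\to c\in(0,\infty)$. Also $N\ge K$, and $N_E/N$ and $N_I/N$ are bounded away from zero.
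- **(H2)** $\|W^A-N_A^{-1}\mathbf 1\mathbf 1^{\mathsf T}\|\le(\log K)^{-7}$ in operator norm.
- **(H3)** All $|a\xi_i^A|\le1/2$. In each population, the empirical law of the types is within Prokhorov distance $O(a^3)$ of one fixed law $\mathsf P$, all of whose exponential moments are finite.

Averages over $\mathsf P$ are written $\langle\cdot\rangle$.

The graph may be deterministic. The random graphs of [7] have independent Gaussian in-degrees and uniformly chosen partners. Take their coefficient of variation to be $CV_K=\sigma a$, and round and truncate the in-degrees. Then (H2) and (H3) hold with probability tending to one if $\log N\le\sqrt K$.

Indeed, (H3) follows by counting types in cubes of side $a^3$. In (H2), the rows are independent and centered, with squared norm $O(1/K)$ and covariance of norm $O(1/(KN))$. The matrix Chernoff bound [15] states that a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$ has, with high probability, norm $O(\|\text{its mean}\|+R\log n)$. The squared norm in (H2) is therefore $O(\log N/K)$.

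## III. Response of a single neuron to shot noise for large $K$

Consider Poisson inputs with excitatory rate $Kr_E$ and inhibitory rate $Kr_I$, and put $q=r_I/r_E$. The synaptic drift vanishes at
$$\mu(q)=\frac{E_E+gqE_I}{1+gq},$$
which is below threshold when $q>q_0=(E_E-\theta)/[g(\theta-E_I)]$. As usual for jump processes [16], escape is governed by the Hamiltonian
$$H(v,p,q)=e^{p(E_E-v)}-1+q\left(e^{-gp(v-E_I)}-1\right).$$
For $\mu(q)<v\le\theta$, let $p(v,q)$ be its unique positive root. Set $p=0$ for $v\le\mu(q)$. The barrier is
$$\Phi(q)=\int_{\mu(q)}^\theta p(v,q)\,dv. \tag{1}$$

The function $H/p$ is analytic and has positive derivative in $p$. The implicit function theorem shows that $\Phi$ is analytic on $(q_0,\infty)$ with $\Phi'>0$, and $\Phi$ increases from $0$ to $\infty$. Define $q_c$ and $\beta$ by
$$\Phi(q_c)=c,\qquad \beta=q_c\Phi'(q_c). \tag{2}$$

Exponential estimates alone cannot determine the rate distribution, because a relative change of order $a$ in the inputs multiplies the escape rate by a factor of order one. The following result identifies this factor.

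Remove the spiking mechanism, take constant rates $r_A=e^{\omega_A}$, and let the voltage be stationary. Let $\pi(\omega)$ be the probability that some excitatory arrival leaves the voltage at or above $\theta$ during a given interval of length $\ell=M/(aK)$. Here $M$ is a sufficiently large constant.

**Proposition 1.** *Let $a\log K\to c\in(0,\infty)$, and fix $\omega^*$ with $e^{\omega_I^*-\omega_E^*}=q_c$. Then $a\log\pi(\omega)\to-\Phi(e^{\omega_I-\omega_E})$ uniformly near $\omega^*$. If $\omega\to\omega^*$, then uniformly for bounded $u\in\mathbb R^2$,*
$$\frac{\pi(\omega+au)}{\pi(\omega)}\to e^{\beta(u_E-u_I)}. \tag{3}$$

The proof is in Appendix B.

## IV. Convergence of heterogeneous networks to asynchronous irregular activity

Define
$$\kappa=\frac{q_c}{\gamma},\qquad \nu=\frac{\kappa}{1-\kappa}\,\nu_X,\qquad w(\xi)=\exp\left\{\beta\left[(1-\kappa)\xi^X+\kappa\xi^E-\xi^I\right]\right\}. \tag{4}$$
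Let $\mathsf S_\lambda$ be the stationary Poisson process with dead time whose intervals are $\tau$ plus an exponential variable of rate $\lambda$. Two spike trains on a bounded interval are close when they have the same number of spikes, at nearby times.

**Theorem.** *Assume (H1)–(H3), $\kappa<1$ and $\tau\nu<1/2$. Let $h_*$ be the unique solution of*
$$\left\langle\frac{h_*w}{1+\tau h_*w}\right\rangle=\nu. \tag{5}$$
*Start the network from any state, with at most $Q_K$ spikes in transit to any neuron. Take any times $t_K$ with $t_K-d\log(1+Q_K)\to\infty$. Fix $L>0$, and let $S_i$ be the spike train of neuron $i$ on $[t_K,t_K+L]$, shifted to $[0,L]$. Then, for $A=E,I$ and every bounded continuous $F$,*
$$\frac1{N_A}\sum_{i\in A}F(\xi_i,S_i)\longrightarrow\left\langle\mathbb E\,F\big(\xi,\mathsf S_{h_*w(\xi)}\big)\right\rangle\quad\text{in probability.} \tag{6}$$
*For each $\eta>0$, the fraction of neurons that are not refractory at $t_K$ and have $|V_i-\mu(q_c)|>\eta$ tends to zero in probability.*

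Equation (6) implies that finitely many randomly chosen neurons are asymptotically independent. In the limit, a neuron of type $\xi$ has rate and interval variability
$$\nu(\xi)=\frac{h_*w(\xi)}{1+\tau h_*w(\xi)},\qquad CV=1-\tau\nu(\xi). \tag{7}$$
There is no upper bound on $t_K$, so the theorem also describes any stationary regime of the network. For $\tau=2$ ms, the restriction on the mean rate is $\nu<250$ spikes/s.

The proof has three parts. Appendix C shows that almost all neurons see nearly the same presynaptic rates, whatever the activity pattern. Appendix D shows that feedback drives both population rates to $\nu$, even after a synchronous start. Appendix E identifies the spike trains and shows that their hazards become constant.

## V. Distribution of rates and comparison with the diffusion approximation

For independent Gaussian in-degrees with $CV_K=\sigma a$, Eqs. (4) and (7) give
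$$\log\frac{\nu(\xi)}{1-\tau\nu(\xi)}\sim\mathcal N(\log h_*,\Gamma^2),\qquad \Gamma^2=\beta^2\sigma^2\left[1+\kappa^2+(1-\kappa)^2\right]. \tag{8}$$
As $\sigma\to0$, this limiting distribution concentrates at $\nu$. As $\sigma\to\infty$, it places mass $\tau\nu$ at the maximal rate $1/\tau$ and the rest at zero. The whole crossover from uniform rates to silent and saturated cells therefore takes place at $CV_K$ of order $1/\log K$.

**Center of the distribution.** At low rates, the asymptotic formula of [7] places the median at the rate of the homogeneous network, so that the mean grows by $e^{\Gamma^2/2}$. Equation (5) shows that the mean is conserved. As $\tau\nu\to0$, the median is asymptotic to $\nu e^{-\Gamma^2/2}$.

**Gain and width.** In place of $\Phi$, the main formulas of [7] use
$$\bar v^2(q)=\frac{(1+gq)(\theta-\mu)^2}{(E_E-\mu)^2+g^2q(\mu-E_I)^2}.$$
This grows linearly in $q$. In contrast, $H=0$ implies $e^{p(E_E-v)}\le1+q$, so $\Phi=O(\log q)$. Both functions are analytic, so they agree only at isolated points, and the same holds for their derivatives. The resulting errors in the gain and in $\Gamma$ do not vanish as $a\to0$.

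For illustration, take the parameters of [7]: $E_E=0$, $E_I=-75$ mV, $\theta=-55$ mV, $g=20$ and $\gamma=1/4$. A gain $\nu/\nu_X=4$ corresponds to $q=0.2$. Quadrature gives $\Phi\approx0.0047$ and $\beta\approx0.026$. The corresponding Gaussian values are $0.0058$ and $0.035$.

## VI. Discussion

The logarithmic scaling makes the network tractable for a specific reason. The logarithm of a neuron's rate responds to its inputs with a gain of order $\log K$, while a random graph suppresses differences between presynaptic rates by a power of $K$. Only the population averages feel the strong feedback. They settle at the input ratio $q_c$, which fixes the mean rate and keeps the membrane potential a finite distance below threshold. In-degrees then decide how spikes are shared among cells.

Several cases considered in [7] remain outside the theorem: zero or frozen delays, finite synaptic time constants, and populations with different cellular properties. The condition $\tau\nu<1/2$ is used to erase the initial state, and we do not know whether it can be relaxed to $\tau\nu<1$. We obtain no rate of convergence, and corrections may be substantial at realistic $K$.

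## Appendix A: Estimates for single neurons

Throughout, $C$ and $b$ denote large and small positive constants. By (H1), $e^{-b/a}$ is bounded by a negative power of $K$.

In this appendix the inputs are Poisson, with deterministic rates $Kr_E(t)$ and $Kr_I(t)$ satisfying $b\le r_E\le C$ and $0\le r_I\le C$. Estimates are uniform over such inputs, over initial states, and over times in a fixed bounded interval.

A neuron is *available* when it is not refractory, and it is *released* when a refractory period ends. A bounded interval contains boundedly many releases, each known a time $\tau$ in advance. Estimates for deterministic starting times therefore extend to releases by the strong Markov property.

Let $U_{s,v}$ be the *free* voltage, with no spiking mechanism, started from $v$ at time $s$. A *crossing* is an excitatory arrival that leaves it at or above $\theta$. Let $T_{s,v}$ be the first crossing, and put $T_s=T_{s,V_r}$.

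Let $\Xi$ be the set of crossings of a reference free voltage, started at least one time unit before the interval considered. An interval is *quiet* if it contains no point of $\Xi$.

### 1. Loss of memory

Call the input *good* if every interval of length $\ell=M/(aK)$ contains at least $1/a$ excitatory arrivals and at most $C/a$ arrivals in all. When $r_I$ is bounded below, we also require at least $1/a$ inhibitory arrivals. For $M$ large, Poisson tail bounds make the input good with probability $1-O(K^{-10})$. Put
$$\delta=\lceil9\log K\rceil\,\ell,\qquad\text{so that }K\delta=O(a^{-2}).$$

Suppose $U$ has a good input, and the input of $U'$ differs from it by arrivals added or deleted at times $s_j$. Each original excitatory arrival contracts $|U-U'|$ by $1-a$, and each modification adds at most $Ca$. Hence
$$|U(t)-U'(t)|\le Ce^{-(t-s)/\ell}|U(s)-U'(s)|+Ca\sum_{s<s_j\le t}e^{-(t-s_j)/\ell}. \tag{A1}$$

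**Lemma 1.** *With probability $1-O(K^{-6})$, the following hold for all $s$ and $v$.*

*(a) $U_{s,v}>E_I$ from time $s+\delta$ on, and from time $s$ on if $v=V_r$. If $r_I$ is bounded below, then $U_{s,v}\le E_E-b$ from time $s+\delta$ on.*

*(b) No excitatory jump of the reference voltage lands within $K^{-8}$ of $\theta$. After time $s+\delta$, the crossings of $U_{s,v}$ are exactly the points of $\Xi$.*

*Proof.* (a) For a good input, $y=U-E_I$ undergoes over a time $\ell$ an affine map with slope in $[b,e^{-1}]$ and intercept at least $b$. Indeed, each excitatory arrival contributes at least $ba$ to the intercept, while the leak contributes $O(\ell)$. Over shorter times, the slope is at least $b$ and the intercept at least $-O(\ell)$. This gives the lower bounds. The same argument applies to $E_E-U$, using inhibitory arrivals.

(b) Such a jump starts in an interval of length $O(K^{-8})$ near $\theta$. Between arrivals, the leak moves the voltage through this interval at a speed bounded below. The expected time spent there is $O(K^{-7})$, so the expected number of such jumps is $O(K^{-6})$. This argument applies to any given free voltage. Finally, by (A1), $U_{s,v}$ is within $K^{-8}$ of the reference voltage after time $s+\delta$. ∎

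Consequently, up to this exceptional event, quietness of an interval $J$ can be tested on a voltage started from $V_r$ a time $\delta$ before $J$, with inhibitory jumps replaced by $v\to v-ga(v-E_I)_+$. In this form, quietness depends only on arrivals in $J$ and in the preceding time $\delta$. It is decreasing in the excitatory arrivals and increasing in the inhibitory ones. We use this form whenever we invoke independence or monotonicity.

### 2. Escape bounds

Fix $q_1>q_0$ and a small $\eta>0$. For $f=e^{\psi/a}$ with $\psi\in C^1$, the generator of the free voltage satisfies
$$\mathcal Lf=Kr_Ef\,[H(v,\psi'(v),q(t))+o(1)].$$

Suppose first that $q(t)\ge q_1$. Take $\psi'(v)=(1-\eta)p(\min(v,\theta),q_1)$, with $\psi=0$ below $\mu(q_1)$. Where $\psi\ge\eta$, strict convexity in $p$ and monotonicity in $v$ and $q$ give $H\le-b$. Hence $\mathcal Lf\le-bKf+CKe^{\eta/a}$ everywhere. Gronwall's inequality and optional stopping give, for $s\le t\le t'$,
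$$\Pr\Big(\sup_{[t,t']}U_{s,v}\ge y\Big)\le\frac{e^{-bK(t-s)}f(v)+C[1+K(t'-t)]e^{\eta/a}}{f(y)}, \tag{A2}$$
where $f(\theta)=e^{(1-\eta)\Phi(q_1)/a}$.

Suppose instead that $q(t)\le q_1$ up to time $t'$. Take $\psi'=p(\min(v,\theta),q_1)+\eta$, with $\min\psi=0$. Now $H\ge b$ below $\theta$, so $\mathcal Lf\ge bK$ there. Optional stopping gives, for $v<\theta$,
$$\mathbb E[\min(T_{s,v},t')-s]\le CK^{-1}e^{(\Phi(q_1)+C\eta)/a}. \tag{A3}$$

### 3. Sprinkling

We borrow the device of sprinkling from percolation theory. Let $\ell'=b/(aK)$, with $b$ so small that, with probability $1-o(1)$, the voltage moves by less than $\frac12\min(E_E-\theta,\theta-V_r)$ during a time $\ell'$.

On an interval of length $\ell'$, add homogeneous Poisson excitatory arrivals with mean number $a^{-2/5}$. For Poisson intensities $\lambda$ and $\lambda'$, the likelihood ratio has second moment
$$\exp\int(\lambda'-\lambda)^2/\lambda. \tag{A4}$$
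Here the integral is $O(a^{1/5})$, so the input law changes by $o(1)$ in total variation.

If the voltage is at most $\theta$ at either end of the interval, each added arrival raises the final voltage by at least $ba$. The total rise is then at least $ba^{3/5}\gg a^{2/3}$, outside an event of probability $o(1)$.

**Lemma 2.** *Suppose $q(t)\ge q_1>q_0$ on a bounded interval $J$, and the neuron has run for at least one time unit before $J$. If $q_1>q_c$, or if $|J|\le2\delta$, then it fires in $J$ with probability $o(1)$.*

*Proof.* Let $t$ be the left end of $J$. For a free voltage started before $t-\ell'$, let $U^+$ be its version sprinkled on $[t-\ell',t]$. Then
$$\Pr(\theta-a^{2/3}\le U(t)<\theta)\le\Pr(U^+(t)\ge\theta)-\Pr(U(t)\ge\theta)+o(1)=o(1).$$
A voltage released after $t-\ell'$ is still far below $\theta$ at time $t$. So, outside an event of probability $o(1)$, the first spike in $J$ comes from a free voltage started in $J$ below $\theta-a^{2/3}$. By (A2), this has probability at most
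$$e^{-ba^{-1/3}}+C(1+K|J|)\,e^{-[(1-\eta)\Phi(q_1)-\eta]/a}.$$
For small $\eta$, this vanishes in both cases. ∎

### 4. Comparison of neurons of different types

**Lemma 3.** *Consider two inputs whose rates have ratios $1+O(a)$. Suppose $[s,u+2\delta]$ is quiet for the first with probability at least $p_0>0$. Then, for large $K$, $[s,u]$ is quiet for the second with probability at least $p_1>0$. The constant $p_1$ depends only on $p_0$ and the bounds on the rates and their ratios.*

*Proof.* Divide time into blocks of length $\delta$, starting at $s$. Let $\pi_k$ and $\pi'_k$ be the probabilities that block $k$ is not quiet for the two inputs. Alternate blocks are independent, so $\sum\pi_k\le C$.

Generate the first input from the second by deleting arrivals with probability $O(a)$ and adding arrivals at rate $O(aK)$. Condition on a good second input with a crossing in block $k$. By (A1), the expected difference between the voltages at that crossing is $O(a)$. With conditional probability at least $1/2$, the first voltage therefore reaches $\theta-Ca$ in the block.

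From there, a bounded run of excitatory arrivals produces a crossing within time $1/K$, with probability at least $b$. Thus $\pi'_k\le C(\pi_k+\pi_{k+1})+O(K^{-6})$, and $\sum\pi'_k\le C$.

On two consecutive blocks, (A4) equals $e^{O(a^2K\delta)}=O(1)$. Cauchy–Schwarz gives $1-\pi'_k\ge b(1-\pi_k)^2\ge bp_0^2$.

Harris' inequality [17] states that events of a Poisson process that are monotone in the same sense are positively correlated. All the blocks covering $[s,u]$ are therefore quiet with probability at least $\prod(1-\pi'_k)-o(1)$. This is bounded below. ∎

## Appendix B: Sensitivity of the escape probability to the inputs

### 1. Proof of Proposition 1

Equation (A2) gives $a\log\pi\le-\Phi+o(1)$, and also $\Pr(U<\theta)\to1$. By (A3), a crossing then occurs with probability at least $1/4$ within a time $CK^{-1}e^{(\Phi+C\eta)/a}$. A union bound over intervals of length $\ell$ gives the matching lower bound. Uniformity follows by using finitely many values of $q_1$.

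To prove (3), fix an integer $m$. Let $\pi(\omega,\omega')$ be the crossing probability in $(-\ell,0]$ when the log-rates are $\omega$ on $(-m\ell,0]$ and $\omega'$ earlier. Put $G=a\log\pi$. We keep $\omega$ and $\omega'$ in a box around $\omega^*$ so small that, by monotonicity, $\pi(\omega,\omega')\ge K^{-2}$. The exceptional events of Lemma 1 are then negligible relative to $\pi$.

Let $Z$ be the largest voltage just after an excitatory arrival in $(-\ell,0]$, so that $\pi=\Pr(Z\ge\theta)$.

*Step 1: small overshoots are rare.* Add one uniformly placed excitatory arrival in $(-(j+1)\ell,-j\ell]$, with $j\ge1$. The density of the resulting law is the number of excitatory arrivals in that interval divided by its mean. This is at most $C$ on inputs obtained from good ones.

By Lemma 1(a), the added arrival raises $Z$ by an amount between $ae^{-C(j+1)}$ and $Cae^{-j}$. Hence
$$\Pr\Big(0\le\frac{Z-\theta}a<\eta\Big)\le C\Pr\Big(e^{-C(j+1)}\le\frac{Z-\theta}a\le\eta+Ce^{-j}\Big)+O(K^{-6}).$$
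Given $k$, choose $k$ widely spaced values of $j$, and then $\eta=\eta_k$ so small that the ranges on the right are disjoint. Summing gives, uniformly in $m$,
$$\Pr(Z\ge\theta+a\eta_k)\ge(1-C/k-o(1))\,\pi. \tag{B1}$$

*Step 2: the remote input has little influence.* Change $\omega'$ by at most $a$, by deleting and adding arrivals before time $-m\ell$. Given a good input, (A1) bounds the expected change of $Z$ by $Cae^{-m}+K^{-8}$. By Markov's inequality and (B1), $\pi$ is multiplied by at least
$$1-C/k-Ce^{-m}/\eta_k-o(1).$$
The same holds for the reverse change. Iterating gives, for large $K$,
$$|G(\omega,\omega')-G(\omega,\omega'')|\le\epsilon_m(|\omega'-\omega''|+a), \tag{B2}$$
where $\epsilon_m\to0$ as $m\to\infty$.

*Step 3: convexity in the recent input.* Condition on the numbers of arrivals of each kind in $(-m\ell,0]$. This shows that $\pi(\omega,\omega')\exp[Km\ell(e^{\omega_E}+e^{\omega_I})]$ is a nonnegative combination of exponentials of linear functions of $\omega$. Hence $G+mM(e^{\omega_E}+e^{\omega_I})$ is convex in $\omega$.

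We now argue as in Griffiths' lemma on derivatives of convex functions. For small fixed $t>0$,
$$\frac{G(\omega+au,\omega)-G(\omega,\omega)}a\le\frac{G(\omega+tu,\omega)-G(\omega,\omega)}t+Cmt.$$
By (B2), we may set the second argument equal to the first in every term, at a cost $O(\epsilon_m)$. The first part of the proposition then gives
$$\limsup\log\frac{\pi(\omega+au)}{\pi(\omega)}\le\beta(u_E-u_I)+C(\epsilon_m+mt).$$
Using $-t$ gives the corresponding lower bound. Let $t\to0$, and then $m\to\infty$. ∎

### 2. Crossings rarely extend over several blocks

Let $B_j$ be the event that $(j\ell,(j+1)\ell]$ is not quiet. For constant rates with $\omega\to\omega^*$,
$$\sum_{1\le j\le2\delta/\ell}\Pr(B_0\cap B_j)=o(\pi(\omega)). \tag{B3}$$

To see this, cut block $0$ into $k$ equal parts. By stationarity, the probability that its first crossing lies in the $i$th part is nonincreasing in $i$. For the last part it is therefore at most $\pi/k$.

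By (A2), there is $\zeta>0$ such that, from any voltage at most $\theta+\zeta$, a crossing between $\ell/k$ and $3\delta$ later has probability at most $K^{-b}$. Apply (A2) again, with smaller $\eta$ and with $q_1$ close to $q_c$. It shows that the voltage exceeds $\theta+\zeta$ in block $0$ with probability at most $K^{-b}\pi$.

The strong Markov property at the first crossing now bounds the sum in (B3) by $\pi/k+Ca^{-1}K^{-b}\pi$. Since $k$ is arbitrary, (B3) follows.

## Appendix C: Reduction of the network to deterministic inputs

Shift time so that $t_K=0$, and fix a window $[-T,T]$ with $T>L$. Constants in this appendix may depend on $T$. Put $\varepsilon=a^4$.

### 1. Almost all neurons see the same presynaptic rates

Write the arrival intensity from population $A$ at neuron $i$ as $K_i^Ax_i^A(t)$. It equals the number of such spikes in transit, divided by $d$. Let
$$y_j(t)=\frac1d\sum_{\text{spikes }s\le t\text{ of }j}e^{-(t-s)/d},\qquad\bar x_A=\frac1{N_A}\sum_{j\in A}y_j.$$
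Refractoriness bounds these quantities by $1/[d(1-e^{-\tau/d})]$.

Let $\mathcal M_i^A$ be the compensated arrival process. Solving the linear equation for the number of spikes in transit gives, on the window,
$$x_i^A(t)=(W^Ay(t))_i-\frac1{dK_i^A}\int_{-t_K}^te^{-(t-s)/d}\,d\mathcal M_i^A(s)+O(1/K).$$
The last term is the contribution of the spikes initially in transit. By Doob's inequality, the supremum of the martingale term has mean square $O(1/K)$.

For the first term we use Rademacher–Menshov chaining. The vector $Y(t)=e^{t/d}y(t)$ is bounded and nondecreasing in every coordinate. Interpolate its path linearly across jumps, and choose points $0=Y^0\le\dots\le Y^K=Y(T)$ on it with equally spaced means.

Let $D$ be the matrix in (H2). Since $W^A$ has nonnegative entries,
$$\sup_t|(DY(t))_i|\le\max_k|(DY^k)_i|+C/K.$$
Each $Y^k$ is a sum of dyadic increments, at most one from each of $O(\log K)$ levels. The increments are nonnegative, so their squared norms on one level sum to at most $\|Y(T)\|^2\le CN$. Cauchy–Schwarz gives
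$$\sum_i\max_k|(DY^k)_i|^2\le CN\|D\|^2\log^2K=O(Na^{12}).$$
This bound holds for every pattern of spikes. With probability $1-o(1)$, therefore,
$$\frac1N\sum_i\sup_{|t|\le T}|x_i^A-\bar x_A|^2\le a^{10}. \tag{C1}$$
In particular, all but a fraction $O(a^2)$ of the neurons have $\sup|x_i-\bar x|\le\varepsilon$.

### 2. Small changes of input leave spike times unchanged

**Lemma 4.** *Add to an input as in Appendix A independent Poisson "optional" arrivals of both kinds, at rates $O(\varepsilon K)$. With probability $1-O(a^2)$, every choice of a subset of the optional arrivals gives the same spike times in the window, and the same voltage at time $0$ up to $K^{-8}$.*

*Proof.* There are boundedly many spikes, so it suffices to treat the first spike from a given start $(s,v)$. With probability $1-O(\varepsilon K\delta)=1-O(a^2)$, no optional arrival falls in $[s,s+\delta]$.

Afterwards all choices stay above $E_I$, by the proof of Lemma 1(a). They are therefore dominated by the choice $U^+$ that uses all optional excitatory arrivals and no optional inhibitory ones. No choice fires before the first crossing $T^+$ of $U^+$.

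Condition on the input of $U^+$. Each of its excitatory arrivals is optional with probability $O(\varepsilon)$, and the optional inhibitory arrivals are still Poisson. So, with probability $1-O(a^2)$, there is no optional arrival in the time $\delta$ up to and including $T^+$.

By (A1), all choices are then within $K^{-8}$ of $U^+$ at $T^+$. By the proof of Lemma 1(b), they all cross at $T^+$. Excluding optional arrivals from $[-\delta,0]$ gives the statement on voltages. ∎

### 3. A law of large numbers uniform over inputs

Use a time grid of mesh $K^{-2}$. While (C1) holds, the total arrival intensity is at most $CKN$. The number of spikes in one grid cell is thus dominated by a Poisson variable of mean $CN/K$. With probability $1-o(1)$, $\bar x$ changes by at most $\varepsilon$ in every cell.

The total variation of $\bar x$ is bounded. So $\bar x$ is uniformly within $4\varepsilon$ of a bounded step function with values in $(\varepsilon\mathbb Z_+)^2$ and $O(1/\varepsilon)$ jumps, all on the grid. These step functions form a deterministic class $\mathcal X$ with $\log|\mathcal X|=O(a^{-5})$.

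Condition on the network state at time $-T$. Realize the arrivals from $A$ at $i$ as the points below the graph of $x_i^A(t-)$ in a planar Poisson process of intensity $K_i^A$. These processes and the external trains are independent.

For $x\in\mathcal X$, define a virtual copy of neuron $i$ that uses the points below $x$ instead. For fixed $x$, the virtual neurons are independent. Declare optional the points within $5\varepsilon$ of the graph of $x$.

Apply Hoeffding's inequality, with deviation $a^2$, to the population averages of:

- the indicator that the conclusion of Lemma 4 fails;
- the virtual spike counts up to each grid time;
- $F$, and the indicator of a given voltage deviation at time $0$, for the virtual neurons.

Each exceptional probability is at most $2e^{-ba^4N}$. Since $N\ge K$, the bounds hold simultaneously for all $x\in\mathcal X$ with probability $1-o(1)$. In particular, they hold for the random $x$ that approximates $\bar x$. For this $x$, (C1) and Lemma 4 show that all but a fraction $O(a^2)$ of the neurons have exactly their virtual spike trains.

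By (H3), a uniformly chosen type can be coupled to a sample from $\mathsf P$ within $O(a^3)$, except with probability $O(a^3)$. Lemma 4 then lets us replace the law of the virtual types by $\mathsf P$, changing mean spike counts by $O(a^2)$. At the same cost, we drive types with $|\xi|>a^{-1/2}$ as if they were of type $0$. It suffices to prove (6) for bounded Lipschitz $F$, and these replacements change its mean by $o(1)$.

Finally, $d[\bar x_A(u)-\bar x_A(s)]+\int_s^u\bar x_A$ is exactly the number of spikes per neuron of $A$ in $(s,u]$. Letting $T=T_K\to\infty$ sufficiently slowly, we arrive at the following object.

**Definition.** A *mean field sequence* consists, for each $K$, of a deterministic, nonnegative, uniformly bounded step function $x=(x_E,x_I)$ on $[-T_K,T_K]$ and two initial laws of type and state, both with type marginal $\mathsf P$. Type $\xi$ receives Poisson input with
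$$r_E=(1+a\xi^X)\nu_X+(1+a\xi^E)x_E,\qquad r_I=\gamma(1+a\xi^I)x_I.$$
The mean spike counts $n_E,n_I$ under the two initial laws satisfy, uniformly in $s<u$,
$$d[x_A(u)-x_A(s)]=n_A(s,u]-\int_s^ux_A\,dt+o(a). \tag{C2}$$

It remains to prove the limits in the theorem, as expectations, for every mean field sequence. Since the sequence is arbitrary, the convergence is then uniform over the possible $x$ and initial states, and the theorem follows.

## Appendix D: Convergence of the population rates

Fix a mean field sequence. All types have input ratio within $o(1)$ of $q(t)=\gamma x_I/(\nu_X+x_E)$. Mean counts are continuous in time, so (C2) shows that the jumps of $x$ are $o(1)$.

### 1. Inhibition does not overshoot

Put $z=x_I-\kappa(\nu_X+x_E)$, which has the sign of $q-q_c$. By (C2),
$$d[z(u)-z(s)]=n_I(s,u]-\kappa n_E(s,u]-\int_s^u(z+\kappa\nu_X)\,dt+o(1). \tag{D1}$$
On a bounded interval where $z>\eta>0$, Lemma 2 gives $n_A=o(1)$. The right side is then at most $-\kappa\nu_X(u-s)+o(1)$. Since $z$ is bounded, such intervals have bounded length, and $z$ cannot increase on them by more than $o(1)$. Hence, locally uniformly,
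$$z\le o(1). \tag{D2}$$

### 2. Earlier release leads to earlier firing

The next statement is not automatic, because inhibition can push a neuron below its reset.

**Lemma 5.** *The following hold uniformly in the type, for times in a bounded interval.*

*(a) If $r'\le r-\delta$, then $\Pr(T_r\le u,\ T_r<T_{r',v})=o(1)$.*

*(b) If $r'\le r$, then $\Pr(T_r\le u)\le\Pr(T_{r'}\le u)+o(1)$.*

*Proof.* Fix $V_r<\mu_1<\mu_2<\theta$. For large $K$, either $\mu(q(t))\le\mu_2$ throughout $[r-\delta,r+\delta]$, or $\mu(q(t))\ge\mu_1$ throughout. Otherwise $\mu$ would change by at least $\mu_2-\mu_1-o(1)$ across a subinterval on which $\mu\le\mu_2$. Lemma 2 and (C2) rule this out.

In the first case, (A2) gives $T_r>r+\delta$ with probability $1-o(1)$. Lemma 1(b) then proves both statements.

In the second case, the mean and variance of a free voltage satisfy
$$\frac d{dt}\mathbb EU=aK(r_E+gr_I)\,[\mu(r_I/r_E)-\mathbb EU]+O(1),\qquad\frac d{dt}\operatorname{Var}U\le-baK\operatorname{Var}U+Ca^2K. \tag{D3}$$
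For (a), these give $U_{r',v}(r)>V_r$ with probability $1-o(1)$. Monotonicity in the initial voltage finishes the proof.

For (b), we may assume $r-r'<\delta$. Put $\chi=\min(1,aK(r-r'))$. Then $U_{r',V_r}(r)$ has mean at least $V_r+b\chi$ and variance at most $Ca\chi$. It lies below $V_r-a^{2/3}$ with probability $O(a^{1/3})$. Sprinkling on $[r,r+\ell']$ removes a deficit of $a^{2/3}$ before $U_{r,V_r}$ can cross, and changes the law by $o(1)$. ∎

Consider two neurons of the same type, with arbitrary states at time $s$. Let $t_k$ and $t'_k$ be their successive spike times after $s$. Part (a) gives $\Pr(t_3\le u)\le\Pr(t'_1\le u)+o(1)$.

By part (b), $r\mapsto\Pr(T_r\le u)$ is uniformly within $o(1)$ of a nonincreasing function. Induction on $k$ therefore gives $\Pr(t_{k+2}\le u)\le\Pr(t'_k\le u)+o(1)$. Summing over $k$ and averaging over types,
$$|n_E(s,u]-n_I(s,u]|\le2+o(1).$$
With (D1) and (D2), this yields
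$$n_E(s,u]\le\nu(u-s)+C+o(1), \tag{D4}$$
where $C$ does not depend on the interval.

### 3. Neurons forget their initial states

Since $\tau\nu<1/2$, we can choose $\tau'>\tau$ and $p_0>0$ with $\nu(\tau+\tau')<1-2p_0$. Average the mean count in $(t-\tau,t+\tau']$ over $t$, and use (D4). Every interval of some fixed length then contains a deterministic $t$ for which an excitatory neuron has no spike in $(t-\tau,t+\tau']$ with probability at least $2p_0$.

Hence, for some type in a fixed bounded set, $[t+\delta,t+\tau']$ is quiet with probability at least $p_0$. By Lemma 3, for every $R$, the interval
$$J=[t+\delta,\ t+\tau'-2\delta]$$
is quiet with probability at least $p_R>0$ for each type with $|\xi|\le R$.

Drive two neurons of this type with the same arrivals, and suppose $J$ is quiet. Outside an event of probability $o(1)$, neither fires in $[t+3\delta,t+\tau'-2\delta]$, for two reasons:

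- A spike more than $\delta$ after the last release would belong to $\Xi$.
- A spike within $\delta$ of a release $r$ would force a point of $\Xi$ in $J$. This is Lemma 5(a), applied to the reference voltage from time $r-\delta$.

Both neurons are then available together for longer than $\delta$. They fire at the same next point of $\Xi$ and coincide afterwards.

Well separated intervals $J$ give independent trials, and arbitrarily many of them precede any fixed time. Letting $R\to\infty$, we obtain $n_E(s,u]-n_I(s,u]\to0$ locally uniformly. By (C2) and boundedness, $x_E-x_I\to0$ locally uniformly as well.

### 4. The common rate is $\nu$

By Helly's theorem, pass to a subsequence along which the counts converge to $n$ and both components of $x$ converge to $x_\infty$. By (D2), $x_\infty\le\nu$. Consider a time $t$ such that $n$ has no atom in $t+\tau\mathbb Z$. This excludes only countably many times.

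Suppose $x_\infty(t)<\nu$. Then $q\le q_1<q_c$ near $t$ for large $K$. By (A3), the neurons available at $t$ fire within a time $o(1)$. Since $n$ has no atom at $t$, their mass must vanish, so $n(t-\tau,t]=1$. Equation (C2) gives
$$d[x_\infty(t)-x_\infty(t-\tau)]\ge1-\tau\nu>0.$$
The argument repeats at $t-\tau,t-2\tau,\dots$, which contradicts $x_\infty\ge0$.

Thus $x_\infty=\nu$ outside a countable set, and (C2) gives $n(s,u]=\nu(u-s)$. Monotone functions converge locally uniformly to a continuous limit. Therefore, along the full sequence,
$$n_A(s,u]\to\nu(u-s),\qquad x_A\to\nu\qquad\text{locally uniformly.} \tag{D5}$$

In particular, a release in $[-\delta,0]$ has probability $o(1)$. By (D3), the voltage of an available neuron at time $0$ concentrates at $\mu(q_c)$. This proves the last statement of the theorem.

## Appendix E: Spike trains of individual neurons

### 1. Poisson limit with a common time course

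By (D5) and (A2), the mean count in any interval of length $4\delta$ is $O(K^{-b})$. By (C2), $x$ varies by only $o(a)$ on such an interval. We may therefore bound each input from both sides by constant rates that differ by $o(a)$, and apply Proposition 1.

Since $\nu/(\nu+\nu_X)=\kappa$, type $\xi$ shifts the log-rates by
$$a\big((1-\kappa)\xi^X+\kappa\xi^E,\ \xi^I\big)+o(a).$$
Let $\pi_j(\xi)=\Pr(B_j)$ for type $\xi$, with the blocks of Appendix B. Uniformly for bounded times and types,
$$\pi_j(\xi)=(1+o(1))\,w(\xi)\,\pi_j(0),\qquad\pi_j(\xi)\le K^{-b}.$$
By monotonicity, (B3) also holds for these inputs.

We use the Poisson approximation of Arratia, Goldstein and Gordon [18]. Suppose each event $B_j$ is independent of the family of events outside a neighborhood of $j$. Then the indicators differ from independent Poisson variables with the same means, in total variation, by at most
$$4\sum_j\Big[\sum_{k\text{ near }j}\pi_j\pi_k+\sum_{k\ne j\text{ near }j}\Pr(B_j\cap B_k)\Big].$$
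Take $|k-j|\le2\delta/\ell$ as the neighborhood. The bound is then $o(1)$ on any range where $\sum\pi_j$ is bounded.

Let $\Lambda_K(s,u]$ be the sum of $\pi_j(0)$ over the blocks in $(s,u]$. By (D5), available neurons with types in a fixed bounded set have mass at least $1/4$ at time $s$. Such a neuron fires by time $u$ if one of these blocks starting after $s+\delta$ is not quiet. Hence
$$\tfrac14\big(1-e^{-b\Lambda_K(s,u]}\big)\le\nu(u-s)+o(1).$$
Along a subsequence, $\Lambda_K$ therefore converges to a measure $h(t)\,dt$ on $\mathbb R$, with $h\le C$. For type $\xi$, the nonquiet blocks converge to a Poisson clock of intensity $w(\xi)h(t)$.

A neuron fires in the first nonquiet block after its release, by Lemma 1(b). The only exceptions involve crossings within $2\delta$ of a release, and these have probability $o(1)$ by (A2).

The limiting clock almost surely has gaps longer than $\tau$ arbitrarily far in the past, and each such gap erases the initial state. The spike train thus converges to the unique dead-time process driven by that clock.

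Let $\alpha(t)$ be the probability that this process is available, and let $n(t)=wh(t)\alpha(t)$ be its rate. Both depend on the type. Refractoriness and (D5) give
$$\alpha(t)=1-\int_{t-\tau}^tn(s)\,ds,\qquad\langle n(t)\rangle=\nu\quad\text{for almost every }t. \tag{E1}$$
We may therefore take $h=\nu/\langle w\alpha\rangle$. This is continuous and lies between $\nu/\langle w\rangle$ and $C$. Also $\alpha\ge e^{-C\tau w}$.

### 2. The time course is constant

We adapt the relative entropy method for renewal equations [19]. Put
$$\alpha_*=\frac1{1+\tau wh_*},\qquad n_*=wh_*\alpha_*,\qquad R(t)=\frac{n(t)}{n_*},\qquad\varphi(y)=y\log y-y+1,$$
and define
$$\mathcal H(t)=\Big\langle\alpha_*\,\varphi\big(\alpha(t)/\alpha_*\big)+n_*\int_{t-\tau}^t\varphi(R(s))\,ds\Big\rangle.$$
The ratios $\alpha/\alpha_*$ and $R$, and their logarithms, are $O(1+w)$. All moments of $w$ are finite. So $\mathcal H$ is bounded, and we may differentiate under the average.

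Write $R^-=R(t-\tau)$. Since $\dot\alpha=n_*(R^--R)$ and $\alpha/\alpha_*=Rh_*/h$,
$$\dot{\mathcal H}=\Big\langle n_*\big[(R^--R)\log(Rh_*/h)+\varphi(R)-\varphi(R^-)\big]\Big\rangle.$$
The term containing $\log(h_*/h)$ vanishes, because the population rate equals $\nu$ at both $t$ and $t-\tau$. What remains is a relative entropy, and Pinsker's inequality gives
$$\dot{\mathcal H}=-\Big\langle n(t-\tau)\log\frac{n(t-\tau)}{n(t)}\Big\rangle\le-\frac{\langle|\dot\alpha|\rangle^2}{2\nu}.$$

As $\mathcal H$ is bounded, $\int_{t-\tau}^t\langle|\dot\alpha|\rangle\to0$ when $t\to-\infty$. The oscillation of $\alpha$ on $[t-\tau,t]$ therefore tends to zero in mean, and so does the oscillation of $h=\nu/\langle w\alpha\rangle$.

The first equation in (E1) now gives $\alpha(t)-1/[1+\tau wh(t)]\to0$ in mean. The second equation, together with (5), gives $h(t)\to h_*$. By dominated convergence, $\mathcal H(t)\to0$ as $t\to-\infty$.

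Since $\mathcal H$ is nonnegative and nonincreasing, it vanishes identically. Hence $h\equiv h_*$.

Every subsequential limit of the spike train of type $\xi$ is therefore $\mathsf S_{h_*w(\xi)}$. Averaging over $\mathsf P$ and applying the reduction of Appendix C proves (6). ∎

## References

1. W. Softky and C. Koch, J. Neurosci. **13**, 334 (1993).
2. G. Buzsáki and K. Mizuseki, Nat. Rev. Neurosci. **15**, 264 (2014).
3. C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996).
4. N. Brunel, J. Comput. Neurosci. **8**, 183 (2000).
5. A. Roxin, N. Brunel, D. Hansel, G. Mongillo and C. van Vreeswijk, J. Neurosci. **31**, 16217 (2011).
6. I. Landau, R. Egger, V. Dercksen, M. Oberlaender and H. Sompolinsky, Neuron **92**, 1106 (2016).
7. A. Sanzeni, M. H. Histed and N. Brunel, Phys. Rev. X **12**, 011044 (2022). Formulas are quoted from the preprint, arXiv:2009.12023.
8. M. Richardson and R. Swarbrick, Phys. Rev. Lett. **105**, 178102 (2010).
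9. M. Richardson, Phys. Rev. E **109**, 024407 (2024).
10. L. Becker, B. Li, N. Priebe, E. Seidemann and T. Taillefumier, Phys. Rev. X **14**, 011021 (2024).
11. V. Zhu, G. Ocker and R. Rosenbaum, arXiv:2605.12404.
12. C. Quiñinao and J. Touboul, arXiv:2501.11769.
13. J. MacLaurin and P. Vilanova, arXiv:2412.17273 and arXiv:2505.18481.
14. M. Davydov, arXiv:2211.11490; D. Avitabile and M. Davydov, arXiv:2502.03379.
15. J. Tropp, Found. Comput. Math. **12**, 389 (2012).
16. M. Freidlin and A. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. (Springer, 2012).
17. G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017), Chap. 20.
18. R. Arratia, L. Goldstein and L. Gordon, Ann. Probab. **17**, 9 (1989).
19. P. Michel, S. Mischler and B. Perthame, J. Math. Pures Appl. **84**, 1235 (2005).
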